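# Treatment Choice, Mean Square Regret and Estimated Identified Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary treatment choice in which the identified set of the treatment effect must be learned from a random sample. The model is any dominated convex set of data distributions and bounded effects. Normality, symmetry and smoothness are not assumed. When the sign of the effect is not identified, minimax mean square regret decreases to a positive floor. We show that its excess over the floor is given by one concave program, up to a factor $1+o(1)$ in the sample size and an exponentially small remainder. Thus the whole problem asymptotically needs no more data than its hardest two-point subproblem. The result yields an efficiency bound that remains valid for kinked bounds, exact constants at nonstandard rates, and the optimality of nonadaptive sampling. A second theorem treats narrow or singleton identified sets, uniformly over convex models and for every power of regret.

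## 1 Introduction

A policy maker who relies on a sample loses welfare for two reasons. The sample is noisy, and even an infinite sample may not reveal the better treatment. Statistical treatment choice (Manski, 2004) measures both losses by regret. How much of the loss is due to sampling, and how should the data be collected and used to make that part as small as possible?

Kitagawa, Lee and Qiu (2023), henceforth KLQ, solve one such problem under the mean square regret criterion of Kitagawa, Lee and Qiu (2022). They observe a normal estimate with known standard deviation $\sigma$, and the target effect is within a known distance $k$ of its mean. The minimax rule is logistic, and its worst-case mean square regret is
$$\max_{a\ge0}\,(k+a\sigma)^2\rho(a),\qquad \rho(a)=\mathbb E_{Y\sim N(a,1)}\big[(1+e^{2aY})^{-2}\big].\tag{1.1}$$
They leave general and estimated identified sets open.

This paper treats every convex model with bounded effects and dominated i.i.d. data. Let $r_n^2$ be the minimax mean square regret, and suppose its limit $r^2$ is positive. Our main result, Theorem 3.1, identifies $r_n-r$ with
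$$\mathcal E(n)=\sup\Big\{\frac{uv}{u+v}-r-\frac{rn}{2}\,D(P_1,P_0)\Big\}.\tag{1.2}$$
The supremum is over two states with effects $u>0$ and $-v<0$ and data distributions $P_1$ and $P_0$. The function $D$ is a weighted Le Cam divergence. No limit experiment is assumed, and the formula holds even when the informative observations are rare and no normal approximation is available.

Three consequences follow.

* For linear programming bounds, $n(r_n^2-r^2)$ converges to the value of a variance minimization problem. This efficiency bound holds at kinks, where regular estimators of the bounds do not exist (Hirano and Porter, 2012). The plug-in rule can fail to attain it.
* In nonparametric problems, (1.2) gives both the rate and the constant. For extrapolation from the boundary value of a Lipschitz regression, the excess is of order $n^{-1/2}$, whereas that value is estimable at rate $n^{-1/3}$.
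* When several data sources are available, choosing among them adaptively saves only a vanishing fraction of the sample.

Theorem 3.2 covers the complementary case in which sampling error is comparable to the width of the identified set, or larger. It applies to mean regret as well.

| | Data | Criterion | Precision |
|---|---|---|---|
| Stoye (2012), Yata (2021) | Gaussian, centrosymmetric model | mean regret | exact |
| KLQ | scalar Gaussian, known width | mean square regret | exact |
| Montiel Olea, Qiu and Stoye (2026) | parametric, shrinking identified set | mean regret | local, first order |
| Donoho and Liu (1991), Polyanskiy and Wu (2021) | convex i.i.d. model | estimation error | up to constants |
| **This paper** | convex i.i.d. model | mean square regret | sharp excess over the floor |

*Table 1: The closest results.*

The closest asymptotic theory is that of Montiel Olea, Qiu and Stoye (2026), who extend Hirano and Porter (2009). They observe that when the identified set is fixed, every consistent plug-in rule in the Gaussian example is minimax to first order. They therefore let the set shrink. We keep it fixed and compare rules at the next order. Mean square regret makes this comparison informative: in the Gaussian example, the excess under mean regret is exactly zero once the sample is large (Stoye, 2012), and infinitely many rules attain it (Montiel Olea, Qiu and Stoye, 2023). Yata (2021) also gives an asymptotically optimal feasible rule for mean regret under high-level conditions. Christensen, Moon and Schorfheide (2022) study efficiency for a different loss, in which the unidentified parameter is profiled out.

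Our method combines several existing ideas with one additional step. The search for a hardest subproblem comes from Donoho (1994), and is used by Yata (2021) and KLQ. Dualizing a two-point bound to obtain a sample average comes from Le Cam's (1986) tests between convex sets, Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2021). The link between clipped scores and total variation neighborhoods comes from Huber (1965) and Rieder (1978). The duality bounds for estimation lose a constant factor, which here would swamp $r_n-r$. We avoid that loss by stopping the sample average when it leaves a small interval. An inequality for the stopped sum (Lemma B.1) then controls the risk with no condition on tails or third moments.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Setup

A state is $\theta=(P,\tau)$, where $P$ is the distribution of one observation and $\tau$ is the average treatment effect in the target population. The planner knows that $\theta\in\Theta$ and observes $X_1,\dots,X_n$, i.i.d. from $P$. The identified set is $I(P)=\{\tau:(P,\tau)\in\Theta\}$. We write $Pf=\int f\,dP$, and $\mathrm{TV}$ for total variation distance.

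**Assumption 2.1.** The set $\Theta$ is convex, with distributions combined by mixing. All its distributions have densities with respect to one $\sigma$-finite measure $\nu$. Effects of both signs occur, and $|\tau|\le\bar\tau<\infty$.

We maintain this assumption throughout.

*Remark 2.1.* Convexity holds whenever the maintained restrictions define a convex set of latent distributions, on which $P$ and $\tau$ depend linearly. Examples include missing outcomes, instrumental variable bounds with known assignment probabilities, and intersection bounds on means. Smoothness and shape restrictions on a regression also qualify when the covariate distribution is known. Ratio parameters generally do not.

A rule $\hat\delta$ maps the sample to a treated fraction in $[0,1]$. Its regret is $Reg=\tau(\mathbf 1\{\tau\ge0\}-\hat\delta)$. For $p\geq1$, define
$$R(\hat\delta,\theta)=\big(\mathbb E_\theta\, Reg^p\big)^{1/p},\qquad r_n=r_n(\Theta)=\inf_{\hat\delta}\sup_{\theta\in\Theta}R(\hat\delta,\theta).$$
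Until Section 3.4 we take $p=2$, so $r_n^2$ is the minimax mean square regret. Auxiliary randomization is allowed, since averaging it out cannot increase risk.

## 3 Minimax optimal rules

### 3.1 Two-point subproblems

A *pair* consists of two states $(P_1,u)$ and $(P_0,-v)$ in $\Theta$ with $u,v>0$. These are the endpoints of a one-dimensional subproblem. The *risk of the pair* is the minimax risk when only these two states are possible. Let $b_n=b_n(\Theta)$ be its supremum over pairs. Clearly $b_n\le r_n$.

If $P_1=P_0$, the optimal fraction is $u/(u+v)$, as in Manski (2007), and the risk is
$$H(u,v)=\frac{uv}{u+v}=\min_{\beta\in[0,1]}\{(1-\beta)^2u+\beta^2v\}.$$
Define the *floor*
$$r=\lim_{t\downarrow0}\ \sup\{H(u,v):\text{pairs with }\mathrm{TV}(P_1,P_0)\le t\}.$$
It is positive whenever some identified set contains both signs. If $\Theta$ is compact in total variation, it is the minimax risk of a planner who knows $P$.

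Until Section 3.4 we assume $r>0$.

**Lemma 3.1.** *There is a unique $(u^*,v^*)$ such that $(u,v)\to(u^*,v^*)$ along every sequence of pairs with $\mathrm{TV}(P_1,P_0)\to0$ and $H(u,v)\to r$.*

Put $\alpha=u^*/(u^*+v^*)$, so that $r=(1-\alpha)u^*=\alpha v^*$. For densities $p_1,p_0$ and real $x>0$, define
$$D(P_1,P_0)=\alpha(1-\alpha)\int\frac{(p_1-p_0)^2}{\alpha p_1+(1-\alpha)p_0}\,d\nu,$$
$$\mathcal J_x=H(u,v)-r-\frac{rx}2D(P_1,P_0),\qquad \mathcal E(x)=\sup_{\text{pairs}}\mathcal J_x .$$
This is the maximization of a concave function over a convex set. Nature can raise the stakes above $r$ by separating the two distributions, and pays for the information it then reveals.

### 3.2 The hardest subproblem

The dual of this program supplies the statistic on which our rule is based.

**Lemma 3.2.** *(i) The function $\mathcal E$ is nonnegative and decreases to zero. If $x\to\infty$ and a sequence of pairs has $\liminf\mathcal J_x\ge0$, then $xD\to0$ and $(u,v)\to(u^*,v^*)$.*

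*(ii) Let $\bar r=r+\mathcal E(x)$. There are numbers $\beta=\beta_x$ and $e=e_x$ and a bounded function $f=f_x$ such that every $(P,\tau)\in\Theta$ satisfies*
$$(1-\beta)^2\tau\le\bar r\Big[1-\beta+e+Pf-\frac{Pf^2}{2x(1-\alpha)}\Big]\quad\text{if }\tau>0,\tag{3.1}$$
$$\beta^2|\tau|\le\bar r\Big[\beta-e-Pf-\frac{Pf^2}{2x\alpha}\Big]\quad\text{if }\tau<0.\tag{3.2}$$
*Moreover, $\beta_x\to\alpha$ and $e_x\to0$ as $x\to\infty$.*

In particular, for any $\kappa>0$ and all large $x$, the function $g=(\bar r/r)f_x$ satisfies
$$(1-\alpha)^2\tau\le r(1-\alpha+Pg+\kappa)\ \text{ if }\tau>0,\qquad \alpha^2|\tau|\le r(\alpha-Pg+\kappa)\ \text{ if }\tau<0.\tag{3.3}$$

**The rule.** Fix $\eta\in(0,1)$. Set $\epsilon=\eta/4$ and $x=(1-\eta)n$. Fix a small $\kappa$, specified in the proof, and a bounded $g$ satisfying (3.3). Neither $\kappa$ nor $g$ depends on $n$. Reserve $\lfloor\epsilon n\rfloor$ observations as a pilot sample, and let $N$ be the number remaining.

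1. Compute the pilot mean $\hat z$ of $g$. If $|\hat z|>3\sqrt\kappa$, select $\alpha+\hat z$.
2. Otherwise start at $\beta_x+e_x$ and add the remaining terms $f_x(X_i)/N$ one at a time. Stop when the running total is farther than $\epsilon\beta_x(1-\beta_x)$ from $\beta_x$, or when the data run out. Select that total.

The treated fraction is the selected number, truncated to $[0,1]$. Averaging over orderings of the sample gives a symmetric rule with no larger risk.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$,*
$$\mathcal E\big((1+\eta)n\big)\ \le\ b_n-r\ \le\ r_n-r\ \le\ \mathcal E\big((1-\eta)n\big)+\exp(-cn).\tag{3.4}$$
*The rule above satisfies the upper bound. If $\mathcal E$ is regularly varying, then $r_n^2-r^2\sim2r\,\mathcal E(n)$.*

Applying (3.4) with $\eta/3$ gives, for some $c>0$ and all large $n$,
$$b_n\le r_n\le b_{\lfloor(1-\eta)n\rfloor}+\exp(-cn).$$
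Apart from the exponential remainder, knowing which two states Nature will use is worth a vanishing fraction of the sample.

*Remark 3.1 (Comparison with KLQ).* Since $\rho(a)=(1-a^2)/4+O(a^4)$, formula (1.1) with standard deviation $\sigma/\sqrt n$ equals $k^2/4+\sigma^2/(4n)+o(1/n)$. Theorem 3.1 identifies the second term in any convex model. Example 3.2 shows that the same constant results from a second-moment bound alone.

### 3.3 Efficiency, design and examples

Let $\mathcal P^*=\{P:u^*\in I(P),\ -v^*\in I(P)\}$. Let $\mathcal G$ be the set of functions satisfying (3.3) with $\kappa=0$. Adding the two inequalities shows that $Pg=0$ for $g\in\mathcal G$ and $P\in\mathcal P^*$.

**Corollary 3.1 (Efficiency bound).** *If the sample space is finite and $\Theta$ is a polytope, then $\mathcal G$ is nonempty and*
$$n(r_n^2-r^2)\to u^*v^*V,\qquad V=\inf_{g\in\mathcal G}\max_{P\in\mathcal P^*}Pg^2 .$$

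At a kink, many hyperplanes support the bounds. The efficient choice among them is the one with the smallest worst-case variance. Cells of probability zero and nonunique least favorable distributions are allowed.

Now suppose that each observation can be drawn from one of $S$ sources, such as sites or experimental arms. A state is $(P^1,\dots,P^S,\tau)$, and Assumption 2.1 applies to the set of such states. Define $r$, $\alpha$ and $\mathcal E$ with $\mathrm{TV}$ and $D$ replaced by their maxima over sources. In $r_n$ and $b_n$, let the planner choose each source after seeing all earlier observations.

**Corollary 3.2 (Design).** *The bounds (3.4) continue to hold. The upper bound is attained by drawing the sources independently, with probabilities fixed before any data are seen.*

**Example 3.1 (Unknown attrition rate).** A binary treated outcome is recorded as $1$, $0$ or missing, with probabilities $\pi_1,\pi_0,\pi_*$. It is known only that $\pi_*\le m$, where $0<m<1$. The status quo mean $\mu_0\in(m/2,1-m/2)$ is known, so $I(P)=[\pi_1-\mu_0,\ \pi_1+\pi_*-\mu_0]$. Then
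$$r_n^2=\frac{m^2}{16}+\frac{(\mu_0-m/2)(1-\mu_0-m/2)}{4(1-m)\,n}+o(1/n).$$
Substituting the sample bounds into $u/(u+v)$ gives a strictly larger second term unless $\mu_0=1/2$.

**Example 3.2 (The KLQ identified set with heavy tails).** Let $|\tau-\mathbb EX|\le k$ with $k>0$. Suppose only that $X$ has a density and $\mathbb E|X|^q\le\sigma^q$, where $1<q\le2$. Then
$$r_n^2-\frac{k^2}4\sim\frac1{4(q-1)}\Big(\frac{2(q-1)\sigma}{q}\Big)^qk^{2-q}\,n^{1-q}.$$
For $q<2$, the hardest pairs differ essentially only on an event that most samples never contain.

**Example 3.3 (Extrapolation from a boundary).** Let $W$ be uniform on $[0,1]$, let $Y\in\{-1,1\}$, and let $\mu(w)=\mathbb E[Y\mid W=w]$ be $L$-Lipschitz. Suppose $|\tau-\mu(0)|\le k$ with $k>0$. Then
$$r_n^2-\frac{k^2}4\sim\frac13\sqrt{\frac{2kL}{n}}.$$
The hardest pair differs on a window of length $\sqrt{2/(kLn)}$, much shorter than the $n^{-1/3}$ window used to estimate $\mu(0)$.

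### 3.4 Narrow identified sets

We now allow any $p\geq1$, a zero floor, and models that change with $n$. Let $G(u,v,d)$ be the risk of a pair with effects $u$ and $-v$ when the data are one draw from $N(d/2,1)$ or $N(-d/2,1)$. Write $\Lambda(y)=1/(1+e^{-y})$.

We need the following Gaussian lemma. For $p=2$ and compact parameter sets, it gives the multivariate extension conjectured by KLQ. For $p=1$ and centrosymmetric sets, the minimax rule is due to Yata (2021).

**Lemma 3.3.** *Let $Y\sim N(m,\Sigma)$ with $\Sigma$ known and positive definite. Let $(m,\tau)$ range over a compact convex set containing effects of both signs. The minimax risk is*
$$\bar G=\sup_{\text{pairs}}G\big(u,v,|\Sigma^{-1/2}(m_1-m_0)|\big).$$
*A rule $\Lambda(c+w'Y)$ attains it if $p>1$. Such rules approach it if $p=1$.*

For i.i.d. data, define
$$\Delta_\epsilon(P_1,P_0)=\sup_{|\psi|\le\epsilon}\Big\{2(P_1-P_0)\psi-\tfrac12(P_1+P_0)\psi^2\Big\},\qquad G_{n,\epsilon}(\Theta)=\sup_{\text{pairs}}G\big(u,v,\sqrt{n\Delta_\epsilon}\big).$$
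Let $\Theta^t$ consist of all $(P',\tau)$ with $P'\ll\nu$ and $\mathrm{TV}(P',P)\le t$ for some $(P,\tau)\in\Theta$.

**Theorem 3.2.** *For every $p\ge1$ and $\eta>0$ there are $\epsilon>0$ and $K<\infty$, depending on nothing else, such that for every model $\Theta$ and every $n\ge K$,*
$$b_n(\Theta)\le r_n(\Theta)\le(1+\eta)\,G_{n,\epsilon}(\Theta)\le(1+\eta)^2\,b_n(\Theta^{K/n}).$$

The enlargement $\Theta^{K/n}$ corresponds to altering at most $K$ observations on average. Hence $r_n/b_n\to1$ along any sequence of convex models for which a bounded number of altered observations has a negligible relative effect on $b_n$.

*Remark 3.2.* Suppose every $P\ll\nu$ is allowed and the endpoints of $I(P)$ are $L$-Lipschitz in total variation. Changing the effects of a pair by at most $t$ changes its risk by at most $t$, so $b_n(\Theta^{K/n})\le b_n(\Theta)+LK/n$. Thus $nb_n\to\infty$ suffices.

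**Example 3.3 (continued).** For $p=2$ and any bounded sequence $k_n\ge0$,
$$r_n^2\sim\max_{a\ge0}\big\{k_n+(3La^2/n)^{1/3}\big\}^2\rho(a).\tag{3.5}$$
This nonparametric version of (1.1) holds all the way from point identification to fixed width.

## 4 Conclusion

In convex models, the part of minimax mean square regret that is due to sampling is determined by a single concave program. Its dual provides an efficient rule and, when several data sources are available, an efficient nonadaptive design.

The main results are asymptotic and concern the worst case over the whole model. Theorem 3.1 does not resolve exponentially small excesses, and we do not claim that the enlargement in Theorem 3.2 can always be removed. Nonconvex models, more than two treatments and individualized rules are not covered.

## Appendix A. Proofs of main results

We use the minimax theorem of Fan (1953). Suppose $F(s,t)$ is convex and lower semicontinuous in $s$ on a compact convex set, and concave in $t$ on a convex set. Then $\min_s\sup_tF=\sup_t\min_sF$.

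The set $\{|\psi|\le\epsilon\}\subset L^\infty(\nu)$ is weak\* compact. On it, $P\psi$ is continuous and $P\psi^2=\sup_{|\phi|\le\epsilon} P(2\phi\psi-\phi^2)$ is lower semicontinuous.

### Proof of Lemma 3.1

Let $C$ be the set of limits of $(u,v)$ along sequences of pairs with $\mathrm{TV}\to0$. It is compact, and it is convex because pairs can be mixed. Extend $H$ continuously by zero on the axes. Then $r=\max_CH$. Since $r>0$ and $1/H=1/u+1/v$ is strictly convex, the maximizer is unique. ∎

### Proof of Lemma 3.2

(i) We have $4\alpha(1-\alpha)\mathrm{TV}^2\le D\le\mathrm{TV}$. The first inequality is Cauchy–Schwarz. The second follows from
$$1-D=\int\frac{p_1p_0}{\alpha p_1+(1-\alpha)p_0}\,d\nu\ge\int\min(p_1,p_0)\,d\nu .$$
The second inequality and the definition of $r$ give $\mathcal E\ge0$.

If $\liminf\mathcal J_x\ge0$, then $D=O(1/x)$. Hence $\mathrm{TV}\to0$ and $\limsup H\le r$. This forces $H\to r$ and $xD\to0$, and Lemma 3.1 applies. Taking nearly optimal pairs shows that $\mathcal E(x)\to0$. Monotonicity is immediate.

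(ii) For a pair, put $M=\alpha P_1+(1-\alpha)P_0$ and $\psi^\circ=\alpha(1-\alpha)\,d(P_1-P_0)/dM$. Then $|\psi^\circ|\le1$, $P_1\psi^\circ=(1-\alpha)D$ and $P_0\psi^\circ=-\alpha D$. For bounded $\psi$,
$$(P_1-P_0)\psi-\frac{M\psi^2}{2\alpha(1-\alpha)}=\frac D2-\frac{M(\psi-\psi^\circ)^2}{2\alpha(1-\alpha)}.\tag{A.1}$$
For $\beta\in[0,1]$ and $|\psi|\le1$, define
$$F_1=(1-\beta)^2u-rx\,P_1\Big(\psi-\frac{\psi^2}{2(1-\alpha)}\Big),\qquad F_0=\beta^2v+rx\,P_0\Big(\psi+\frac{\psi^2}{2\alpha}\Big).$$
By (A.1),
$$F_1+F_0=r+\mathcal J_x+(u+v)\Big(\beta-\frac u{u+v}\Big)^2+\frac{rx\,M(\psi-\psi^\circ)^2}{2\alpha(1-\alpha)}.\tag{A.2}$$
The sum $F_1+F_0$ is convex in $(\beta,\psi)$ and affine in the pair. Fan's theorem therefore gives $(\beta,\psi)$ with $\sup F_1+\sup F_0=\bar r$.

Define $e$ by $\sup F_1=\bar r(1-\beta+e)$, so that $\sup F_0=\bar r(\beta-e)$. Set $f=rx\psi/\bar r$. Since $\bar r\ge r$, inequalities (3.1) and (3.2) follow.

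It remains to find the limits. Choose pairs with $\mathcal J_x\ge\mathcal E(x)-x^{-2}$. The last two terms of (A.2) then sum to at most $x^{-2}$. By part (i), $\beta\to\alpha$. Also $M(\psi-\psi^\circ)^2=O(x^{-3})$, so
$$xP_i\psi=xP_i\psi^\circ+o(1)\to0,\qquad i=0,1.$$
Evaluating $F_1$ and $F_0$ at these pairs gives
$$\liminf\,\sup F_1\ge(1-\alpha)r,\qquad \liminf\,\sup F_0\ge\alpha r.$$
The sum of the two suprema tends to $r$. Hence both converge to these bounds, and $e\to0$. ∎

### Proof of Theorem 3.1

*Lower bound.* Consider pairs with $\mathcal J_{(1+\eta)n}\ge-1/n$. By Lemma 3.2(i), $nD\to0$ and $(u,v)\to(u^*,v^*)$ uniformly over them. All $o(1)$ terms below are uniform in this sense.

Give the positive state prior probability $\pi_0=u/(u+v)$. Let $\pi_k$ be its posterior probability after $k$ observations. This is a martingale, and
$$\mathbb E[(\pi_{k+1}-\pi_k)^2\mid X_1,\dots,X_k]=\pi_k^2(1-\pi_k)^2\int\frac{(p_1-p_0)^2}{\pi_kp_1+(1-\pi_k)p_0}\,d\nu\le\omega(\pi_k)D,\tag{A.3}$$
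where
$$\omega(\pi)=\pi(1-\pi)\max\Big\{\frac\pi\alpha,\frac{1-\pi}{1-\alpha}\Big\}.$$
The function $\omega$ is bounded, so $\max_{k\le n}\operatorname{Var}\pi_k=O(nD)\to0$. It is also Lipschitz, and $\pi_0\to\alpha$. Summing (A.3) therefore gives
$$\operatorname{Var}\pi_n\le\{\alpha(1-\alpha)+o(1)\}\,nD.$$

Suppose a rule has risk at most $b$ at both states. Then
$$\frac{b^2}{uv}\ge\pi_0\mathbb E_1(1-\hat\delta)^2+(1-\pi_0)\mathbb E_0\hat\delta^2\ge\mathbb E\,\pi_n(1-\pi_n)=\pi_0(1-\pi_0)-\operatorname{Var}\pi_n .$$
Since $u^*v^*\alpha(1-\alpha)=r^2$, we obtain $b^2\ge H^2-(r^2+o(1))nD$. For large $n$, this implies
$$b\ge H-\tfrac r2(1+\eta)nD=r+\mathcal J_{(1+\eta)n}.$$
Taking the supremum over these pairs proves the lower bound.

*Upper bound, Step 1: the stopped sum.* Let $\zeta$ be given by Lemma B.1 with $\epsilon=\eta/4$ and $b_0=\epsilon\alpha(1-\alpha)$. Let $\delta_k$ be the running total in the second part of the rule, and let $T$ be its stopping time.

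For a state with $\tau>0$, put
$$S_k=\frac{\delta_k-\beta}{1-\beta},\qquad w=\frac{(1-\beta)\tau}{\bar r}.$$
In the notation of Lemma B.1,
$$s_0=\frac e{1-\beta},\qquad \mu=\frac{Pf}{1-\beta},\qquad q=\frac{Pf^2}{N(1-\beta)^2},\qquad b=\epsilon\beta .$$
For large $n$ we have $|s_0|\le\zeta$ and $b\in[b_0,\epsilon]$. Also $x\le(1-3\epsilon)N$. Dividing (3.1) by $\bar r(1-\beta)$ gives, for large $n$,
$$w\le1+s_0+\mu-\frac{N(1-\beta)}{2x(1-\alpha)}\,q\le1+s_0+\mu-\frac q{2(1-2\epsilon)} .$$
If $\tau\le(1+\zeta/2)u^*$, then also $w\le1+\zeta$ for large $n$. Lemma B.1 now bounds the risk of the truncated total by
$$\tau\|1-\delta_T\|_2=\bar r\,w\,\|1-S_T\|_2\le\bar r.$$

For $\tau<0$, use $S_k=(\beta-\delta_k)/\beta$, $w=\beta|\tau|/\bar r$, $b=\epsilon(1-\beta)$ and (3.2). Thus, for $n$ beyond a threshold that does not depend on the state, the stopped sum has risk at most $\bar r$ whenever
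$$-(1+\zeta/2)v^*\le\tau\le(1+\zeta/2)u^*.\tag{A.4}$$

*Step 2: the pilot.* Choose $\kappa\in(0,1]$ with $5\sqrt\kappa\le\alpha(1-\alpha)\zeta/2$. By Hoeffding's inequality, $|\hat z-Pg|\le\kappa$ except with probability $2\exp(-c'n)$, where $c'>0$ does not depend on the state.

Condition on a pilot sample with $|\hat z-Pg|\le\kappa$. For $\tau>0$, (3.3) gives
$$(1-\alpha)^2\tau\le r(1-\alpha+\hat z+2\kappa).$$
If $|\hat z|\le3\sqrt\kappa$, this implies (A.4). The remaining observations are independent of the pilot, so the conditional risk is at most $\bar r$.

If $|\hat z|>3\sqrt\kappa$, regret is zero when $\hat z\ge1-\alpha$. Otherwise it is at most
$$\tau(1-\alpha-\hat z)\le\frac{r\{(1-\alpha+\kappa)^2-(\hat z+\kappa)^2\}}{(1-\alpha)^2}\le r,$$
because $(\hat z+\kappa)^2\ge4\kappa\ge2\kappa+\kappa^2$. The case $\tau<0$ is symmetric.

Mean square regret is therefore at most $\bar r^2+2\bar\tau^2\exp(-c'n)$ in every state. Since $\bar r\ge r>0$, taking square roots proves (3.4). The last assertion of the theorem follows by letting $\eta\downarrow0$. ∎

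### Proof of Corollary 3.1

For a polytope, (3.3) is equivalent to finitely many linear inequalities, one for each vertex of $\Theta\cap\{\tau\ge0\}$ and of $\Theta\cap\{\tau\le0\}$. The functions $g_x=(\bar r/r)f_x$ satisfy them with $\kappa=o(1)$.

The right-hand sides for which a finite linear system is feasible form a closed set, so $\mathcal G\ne\emptyset$. By Hoffman's (1952) bound, the distance to the solution set of a feasible finite linear system is at most a constant times the largest violation. Hence $\operatorname{dist}(g_x,\mathcal G)\to0$.

For $P\in\mathcal P^*$, add (3.1) at $(P,u^*)$ to (3.2) at $(P,-v^*)$. The left side is at least $r$, so
$$\frac{\bar r\,Pf_x^2}{2\alpha(1-\alpha)}\le x\mathcal E(x).$$
It follows that $\liminf x\mathcal E(x)\ge rV/\{2\alpha(1-\alpha)\}$.

Conversely, let $g\in\mathcal G$. Every pair satisfies
$$H\le(1-\alpha)^2u+\alpha^2v\le r+r(P_1-P_0)g.$$
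Using (A.1) with $\psi=g/x$, we get $x\mathcal J_x\le rMg^2/\{2\alpha(1-\alpha)\}$. Along pairs within $x^{-2}$ of optimal, all limit points of $M$ belong to $\mathcal P^*$, by Lemma 3.2(i). Thus $\limsup x\mathcal E(x)\le rV/\{2\alpha(1-\alpha)\}$.

Theorem 3.1 and the identity $r^2=\alpha(1-\alpha)u^*v^*$ complete the proof. ∎

### Proof of Corollary 3.2

Lemmas 3.1 and 3.2(i) are unchanged. Write $D^s=D(P_1^s,P_0^s)$. Conditional on the past and on the chosen source, the bound in (A.3) holds with $\max_sD^s$. This proves the lower bound for every adaptive design.

For each $x$, Fan's theorem gives a probability vector $\lambda(x)$ such that
$$\mathcal E(x)=\sup_{\text{pairs}}\Big\{H-r-\frac{rx}2\sum_s\lambda_s(x)D^s\Big\}.$$
The weighted sum is the divergence $D$ for the observation $(s,X)$ when $s$ is drawn from $\lambda(x)$. Pairs that are nearly optimal with $\max_sD^s$ are also nearly optimal in this display. Using those pairs, the proof of Lemma 3.2(ii) applies to $(s,X)$.

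Draw the main sample from $\lambda((1-\eta)n)$. Draw the pilot from $\lambda(x_0)$, where $x_0$ is the fixed value that produces $g$ in (3.3). The proof of the upper bound is then unchanged. ∎

### Proof of Lemma 3.3

Let $p>1$, and let $\phi$ be the $N(0,\Sigma)$ density. The Bayes value of $Reg^p$ for a pair with prior weight $\pi$ is
$$\mathcal B=\int\min_{\delta\in[0,1]}\{A(y)(1-\delta)^p+B(y)\delta^p\}\,dy,$$
where $A(y)=\pi u^p\phi(y-m_1)$ and $B(y)=(1-\pi)v^p\phi(y-m_0)$.

Maximize $\mathcal B$ over $\pi$ and the pair, allowing zero effects. The maximum is attained and positive, so at a maximizer $0<\pi<1$ and $u,v>0$. The Bayes rule there is
$$\delta^*=\Lambda\Big(\frac{\log(A/B)}{p-1}\Big)=\Lambda(c+w'y).$$
Hold this rule fixed, and define $Q_1(m,\tau)=\tau^p\mathbb E_m(1-\delta^*)^p$ for $\tau>0$ and $Q_0(m,\tau)=|\tau|^p\mathbb E_m(\delta^*)^p$ for $\tau<0$.

The integrand of $\mathcal B$ is continuously differentiable in $(A,B)$, with partial derivatives in $[0,1]$. At the maximizer they equal $(1-\delta^*)^p$ and $(\delta^*)^p$. So $\mathcal B$ has the same first derivatives there as $\pi Q_1+(1-\pi)Q_0$.

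The first-order condition in $\pi$ shows that $Q_1=Q_0=\mathcal B$ at the two states. The conditions in the states show that each $Q_i$ has a nonpositive derivative toward every other state with the same sign.

Both $\delta^*$ and $1-\delta^*$ are log-concave. Integrating a log-concave function over some of its variables preserves log-concavity (Prékopa, 1973). Hence $Q_1$ and $Q_0$ are log-concave, and the two states maximize them globally. The worst-case risk of $\delta^*$ is therefore $\mathcal B^{1/p}\le\bar G$. No rule has worst-case risk below $\bar G$.

For $p=1$, use the rules just found for $p'>1$. Mean regret is at most the $L^{p'}$ risk. Indexing $G$ by the power, we have $G_{p'}\le\max(u,v)^{1-1/p'}G_1^{1/p'}$. Let $p'\downarrow1$. ∎

### Proof of Theorem 3.2

It suffices to prove the last two inequalities with factors that tend to one as $\eta\downarrow0$. Each will hold for all sufficiently small $\epsilon$, with $K$ chosen afterwards. Assume $\eta<1/4$ and $\epsilon\le1$. Rescale the effects so that $G_{n,\epsilon}(\Theta)=1$. We use the properties of $G$ in Lemma B.2 without further mention.

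**The bound on $r_n$.** Put $a=1+\eta$. States with $|\tau|\le a$ have regret at most $a$ under any rule. If no state has $\tau\ge a$, or none has $\tau\le-a$, a constant rule suffices. We may therefore assume that both effects $\pm a$ occur.

*Step 1: scores.* Let $d(u,v)=\min\{d\ge0:G(u,v,d)\le1\}$. Every pair with effects $\tau_1\ge u$ and $\tau_0\le-v$ has $n\Delta_\epsilon\ge d(u,v)^2$. These pairs form a convex set. Fan's theorem gives one function $\psi_{uv}$ with $|\psi_{uv}|\le\epsilon$ such that all of them satisfy
$$2n(P_1-P_0)\psi_{uv}-\tfrac n2(P_1+P_0)\psi_{uv}^2\ge d(u,v)^2.\tag{A.5}$$
Set $\psi_{uv}=0$ if there is no such pair.

*Step 2: large effects.* Fix $u_0\ge a$ with $H(u_0,a)>1$. Then $d_0=d(u_0,a)>0$. Put $\ell=d_0^2/\{2(u_0+a)\}$. Choose $U\ge\max(u_0,2a)$ such that $2t^pe^{-\ell t/8}\le\eta$ for all $t\ge U$.

Suppose the effect $u_0$ occurs. With $\psi=\psi_{u_0a}$, define
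$$A(P)=nP(\psi-\psi^2/4),\qquad B(P)=nP(\psi+\psi^2/4),\qquad c=\sup_{\tau\le-a}B(P).$$
We have $A\le B$. By (A.5), $A(P)\ge c+d_0^2/2$ when $\tau\ge u_0$.

Mix a state having $\tau\ge u_0$ with a state of effect $-a$, so that the mixture has effect $u_0$. Likewise, mix a state having $\tau\le-a$ with a state of effect $u_0$, so that the mixture has effect $-a$. Since $A$ and $B$ are linear, we obtain
$$A(P)\ge c+\ell(\tau+a)\ \text{ if }\tau\ge u_0,\qquad B(P)\le c-\ell(|\tau|-a)\ \text{ if }\tau\le-a.$$

Let $E_+=\{\sum_i\psi(X_i)>c+\ell U/2\}$. The inequalities $e^{\pm\psi/4}\le1\pm\psi/4+\psi^2/16$ and Markov's inequality give
$$\Pr(E_+^c)\le e^{-\ell\tau/8}\ \text{ if }\tau\ge U,\qquad \Pr(E_+)\le e^{-\ell\max(U,|\tau|)/8}\ \text{ if }\tau\le-a.$$
If the effect $u_0$ does not occur, let $E_+$ be empty. Define $E_-$ symmetrically.

Treat everyone on $E_+$ and no one on $E_-\setminus E_+$. Otherwise use a rule $\delta'$ constructed below. For $|\tau|\ge U$, the resulting $\mathbb E\,Reg^p$ is at most $\eta$. For $a\le|\tau|\le U$, it exceeds that of $\delta'$ by at most $\eta$.

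*Step 3: a finite-dimensional statistic.* Let $\Gamma=\{a^j:j\ge1,\ a^j\le U\}$. Collect the functions $\psi_{uv}$, $u,v\in\Gamma$, in a vector $\Psi$ of dimension $J=|\Gamma|^2$. Choose $\kappa\in(0,1/4)$ so small that, with $\lambda=1-2\kappa$,
$$G\Big(u,v,\sqrt{\lambda\,(d(u,v)^2-\kappa)_+/(1+\kappa)}\Big)\le a\qquad\text{for }u,v\in\Gamma.\tag{A.6}$$
The constants $U$, $J$ and $\kappa$ depend only on $p$ and $\eta$. Assume $\sqrt\epsilon\le\kappa$.

Put $\Sigma(P)=nP\Psi\Psi'+\kappa I$. Estimate it from the first $n_1=\lceil\kappa n\rceil$ observations by
$$\hat\Sigma=\frac n{n_1}\sum_{i\le n_1}\Psi(X_i)\Psi(X_i)'+\kappa I.$$
The vector $Z=\Sigma^{-1/2}\Psi$ satisfies $|Z|^2\le J\epsilon^2/\kappa$ and $nP|Z|^2\le J$. Consequently,
$$\mathbb E\big\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\big\|_F^2\le J^2\epsilon^2/\kappa^2.$$
Round $\hat\Sigma$ to a sufficiently fine finite grid of positive definite matrices, which makes the selection below measurable. With probability at least $1-4J^2\epsilon/\kappa^2$,
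$$(1-\sqrt\epsilon)\Sigma(P)\preceq\hat\Sigma\preceq(1+\sqrt\epsilon)\Sigma(P).\tag{A.7}$$
Let $\hat\Theta$ be the convex set of states satisfying (A.7) and $|\tau|\le U$.

Draw $N'\sim\text{Poisson}(\lambda n)$. Let $Y$ be the sum of $\Psi$ over the next $N'$ observations, plus independent $N(0,\lambda\kappa I)$ noise. We analyze $Y$ as if unlimited data were available. The probability that the sample runs out is $O(1/n)$, and on that event any action may be taken. The mean of $Y$ is $m(P)=\lambda nP\Psi$, and its covariance is $\lambda\Sigma(P)$.

*Step 4: the Gaussian problem.* Consider the experiment $N(m(P),\lambda\hat\Sigma)$ on $\hat\Theta$. Take a pair with effects $u'$ and $-v'$. If $\min(u',v')\le a$, its risk is at most $a$. Otherwise round $u',v'$ down to $u,v\in\Gamma$, and let $j$ be the coordinate of $\psi_{uv}$. By (A.5) and (A.7),
$$2n(P_1-P_0)\psi_{uv}\ge d(u,v)^2-\kappa+\hat\Sigma_{jj}/(1+\kappa).$$
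The Mahalanobis distance of the pair is at least its standardized distance in coordinate $j$. By the arithmetic–geometric mean inequality, this is at least the square root in (A.6). Since $u'\le au$ and $v'\le av$, the pair has risk at most $a^2$.

Apply Lemma 3.3 to the closure of $\{(m(P),\tau):(P,\tau)\in\hat\Theta\}$. It gives a rule $\delta'=\Lambda(c'+w'Y)$ with Gaussian risk at most $a^3$ on $\hat\Theta$. If $\hat\Theta$ contains no pair, use a constant rule instead.

*Step 5: normal approximation.* Condition on the first $n_1$ observations, and suppose that (A.7) holds and $w\ne0$. The variable $w'Y$ is compound Poisson plus normal. Its variance is at least $\lambda\kappa|w|^2$, and its jumps are at most $|w|\sqrt J\epsilon$.

Write $w'Y$ as a sum of arbitrarily many i.i.d. pieces and apply the Berry–Esseen theorem. Its Kolmogorov distance from the normal law with the same mean and variance is $O(\epsilon\sqrt{J/\kappa})$. Replacing $\Sigma(P)$ by $\hat\Sigma$ adds $O(\sqrt\epsilon)$.

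For $|\tau|\le U$, the loss $Reg^p$ is a monotone function of $w'Y$ with values in $[0,U^p]$. Therefore
$$\mathbb E\,Reg(\delta')^p\le a^{3p}+O(\sqrt\epsilon+1/n),$$
with a constant depending only on $p$ and $\eta$. Together with Step 2, this gives $r_n^p\le a^{3p}+2\eta$ for small $\epsilon$ and large $K$.

**The bound on $G_{n,\epsilon}$.** Choose a pair with $G(u,v,d)\ge1-\eta$, where $d^2=n\Delta_\epsilon$. Then $\min(u,v)\ge1-\eta$. With $W=\max(u,v)$, we also have $d^2\le8p\log(2W)$.

We first reduce to bounded $W$. Choose $W_0\ge1$ with $H(W_0,1-\eta)\ge1-2\eta$. If $W\ge W_0$, consider the two points on the segment joining the states whose effects are $\min(u,W_0)$ and $-\min(v,W_0)$. They arise by mixing $P_1$ and $P_0$ with a common distribution, keeping weight at most $2W_0/W$ on the originals. By joint convexity of $\Delta_\epsilon$, their squared distance $n\Delta_\epsilon$ is at most $16pW_0\log(2W)/W$.

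This tends to zero as $W$ grows. So for large $W$ the new pair has $G\ge1-3\eta$. In all cases we obtain a pair with $G\ge1-3\eta$, $u,v\le U_1$ and $d\le d_1$, where $U_1$ and $d_1$ depend only on $p$ and $\eta$.

For this pair, let $M=(P_1+P_0)/2$ and $t=d(P_1-P_0)/dM$. Let $\bar t$ be $t$ truncated to $[-\epsilon,\epsilon]$. Pointwise maximization gives
$$\Delta_\epsilon=M\bar t^{\,2}+2\epsilon M|t-\bar t|.$$
Put $t'=\bar t-M\bar t$, $dP_1'=(1+t'/2)\,dM$ and $dP_0'=(1-t'/2)\,dM$. Then $|t'|\le2\epsilon$ and $nMt'^2\le d^2$. Since $Mt=0$,
$$\mathrm{TV}(P_i,P_i')=\tfrac14M|t-t'|\le\tfrac12M|t-\bar t|\le\frac{d_1^2}{4\epsilon n}.$$
The modified pair belongs to $\Theta^{K/n}$ once $K\ge d_1^2/(4\epsilon)$. For small $\epsilon$, Lemma B.3 shows that its risk is at least $1-4\eta$. ∎

### Calculations for the examples

In each example, $H\le(u+v)/4$ with equality only when $u=v$. The bounds below show that the floor is attained with $u^*=v^*$, so $\alpha=1/2$. Writing $dP_1=(1+t)\,dM$ and $dP_0=(1-t)\,dM$, we then have $D=Mt^2$.

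*Example 3.1.* Identified sets have length at most $m$, so $r=m/4$ and $u^*=v^*=m/2$. The set $\mathcal P^*$ is the single point with $\pi_*=m$ and $\pi_1=\mu_0-m/2$.

Near that point, on the line $\pi_*=m$, the two inequalities (3.3) with $\kappa=0$ force $mPg=\pi_1-\mu_0+m/2$. Hence
$$mg=\mathbf 1\{X=1\}-\mu_0+m/2+s\,(\mathbf 1\{X\text{ missing}\}-m)$$
for some $s$. Every $s\in[0,1]$ is feasible. The variance of $mg$ is uniquely minimized at $s=\pi_1/(1-m)$, where it equals $\pi_0\pi_1/(1-m)$. Corollary 3.1 gives the stated formula.

At this distribution, the average of the two mean square regrets of any rule is
$$\frac{m^2}{16}+\frac{m^2}4\,\mathbb E(\hat\delta-\tfrac12)^2.$$
The plug-in rule has influence function $g$ with $s=1/2$. The delta method and Fatou's lemma prove its inefficiency when $\mu_0\ne1/2$.

*Example 3.2.* Every pair satisfies $H\le k/2+\frac12\int y\,t(y)\,dM(y)$. Uniform integrability gives $r=k/2$. Therefore
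$$\mathcal J_x\le\int\Big(\frac{yt}2-\frac{kx\,t^2}4\Big)dM\le\frac{kx}4\int\varrho\Big(\frac{|y|}{kx}\Big)dM,$$
where $\varrho(z)=z^2$ for $z\le1$ and $\varrho(z)=2z-1$ otherwise.

The ratio $\varrho(z)/z^q$ is maximized at $z^*=q/\{2(q-1)\}$, with value $C_q=(z^*)^{-q}/(q-1)$. Thus
$$\mathcal E(x)\le\tfrac14C_q\sigma^q(kx)^{1-q}.$$
For large $x$, equality is approached by symmetric densities $M$ that put mass approaching $(\sigma/(kxz^*))^q$ near $\pm kxz^*$ and the rest near zero. Take $t(y)$ to be $y/(kx)$ truncated to $[-1,1]$, and $u=v=k+\int yt\,dM$. Theorem 3.1 gives $r_n^2-k^2/4\sim k\mathcal E(n)$.

*Example 3.3.* For a pair with regression functions $\mu_1,\mu_0$, put $h=\{\mu_1(0)-\mu_0(0)\}/2$. Then $u+v\le2(k+h)$ and
$$D\ge\int_0^1\Big(\frac{\mu_1-\mu_0}2\Big)^2dw\ge\int_0^1(h-Lw)_+^2\,dw.$$
For $0\le h\le\min(1,L)$, the last integral is $h^3/(3L)$. Equality holds throughout for $\mu_1=-\mu_0=(h-Lw)_+$ and $u=v=k+h$. Hence $r=k/2$ and, for large $x$,
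$$\mathcal E(x)=\max_{h\ge0}\Big\{\frac h2-\frac{kxh^3}{12L}\Big\}=\frac13\sqrt{\frac{2L}{kx}}.$$

To prove (3.5), let $h_0=\min(\epsilon/2,L)$. For $0\le h\le h_0$, the score $\psi=2y(h-Lw)_+$ gives $\Delta_\epsilon\ge4h^3/(3L)$. By Lemma B.2, such a pair has
$$G^2\le(k_n+h)^2\rho(a),\qquad a^2=nh^3/(3L).$$
Pairs with $h<0$ have $G^2\le k_n^2/4$. Pairs with $h>h_0$ have exponentially small $G$, by the score for $h_0$. Theorem 3.2 gives the upper bound in (3.5).

The maximizing $a$ in (3.5) stays bounded, because $\rho$ decays exponentially. Lemma B.3, applied to the triangular pair above with its effects rescaled to $\pm1$, gives the lower bound. ∎

## Appendix B. Additional technical results

**Lemma B.1.** *Let $0<b_0\le\epsilon\le1/4$. There is $\zeta>0$, depending only on $b_0$ and $\epsilon$, with the following property.*

*Let $\xi_1,\dots,\xi_N$ be i.i.d., with $\mu=N\mathbb E\xi_1$ and $q=N\mathbb E\xi_1^2<\infty$. Let $S_k=s_0+\xi_1+\dots+\xi_k$, where $|s_0|\le\zeta$. For $b\in[b_0,\epsilon]$, let $T$ be the first $k$ with $|S_k|>b$, or $N$ if there is none. If*
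$$0\le w\le\min\Big\{1+\zeta,\ 1+s_0+\mu-\frac q{2(1-2\epsilon)}\Big\},$$
*then $w\|1-S_T\|_2\le1$.*

*Proof.* We will choose $0<\zeta\le\kappa\le b_0/4$. Put
$$y=\frac q{2(1-2\epsilon)}-\mu,\qquad t=\frac{\mathbb ET}N,\qquad Z_k=S_k-s_0-\frac{\mu k}N.$$
Optional stopping gives $\mathbb EZ_T=0$ and $\mathbb EZ_T^2\le q$. Summing the conditional increments of $(1-S_k)^2$ gives
$$\mathbb E(1-S_T)^2=(1-s_0)^2+qt-\frac{2\mu}N\,\mathbb E\sum_{0\le k<T}(1-S_k).$$
Since $|S_k|\le\epsilon$ for $k<T$, it follows that for $\mu\ge0$,
$$\mathbb E(1-S_T)^2\le(1-s_0)^2+t\{q-2(1-\epsilon)\mu\}.\tag{B.1}$$

*Case 1: $y\ge0$.* Note that $1-s_0\ge1-2\epsilon$. If $\mu\le0$, the triangle inequality gives
$$\|1-S_T\|_2\le\sqrt{(1-s_0)^2+q}+|\mu|\le1-s_0+y.$$
If $\mu>0$, then $q-2(1-\epsilon)\mu\le2(1-2\epsilon)y\le2(1-s_0)y$, and (B.1) gives the same bound. Hence
$$w\|1-S_T\|_2\le(1+s_0-y)(1-s_0+y)\le1.$$

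*Case 2: $y<0$ and $\mu\le\kappa$.* Here $\mu>0$. Put $m=s_0+\mu$ and $V=1-T/N$. We have $|s_0+\mu k/N|\le2\kappa\le b_0/2$ for all $k$. Kolmogorov's maximal inequality therefore gives
$$\mathbb EV^2\le\mathbb EV\le\Pr(T<N)\le4q/b_0^2.$$
Since $1-S_T=1-m+\mu V-Z_T$,
$$\mathbb E(1-S_T)^2\le(1-m)^2+Cq,\qquad C=\frac{16\kappa}{b_0^2}+\Big(1+\frac{2\kappa}{b_0}\Big)^2 .$$
Use $w\le1+m-q/\{2(1-2\epsilon)\}$ and $1+z\le e^z$ to obtain
$$w^2\,\mathbb E(1-S_T)^2\le(1-m^2)^2\exp\Big\{q\Big[\frac C{(1-m)^2}-\frac1{(1-2\epsilon)(1+m)}\Big]\Big\}.$$
As $\kappa\downarrow0$, the bracket tends to $1-1/(1-2\epsilon)<0$, uniformly over $|m|\le2\kappa$. Fix $\kappa$ small enough that it is negative.

*Case 3: $y<0$ and $\mu>\kappa$.* Now $q<2(1-2\epsilon)\mu$, so (B.1) gives
$$\mathbb E(1-S_T)^2\le(1-s_0)^2-2\epsilon\mu t.$$
We bound $\mu t$ from below. Summing the increments of $(S_k-s_0)^2$ gives
$$\mathbb E(S_T-s_0)^2\le t(q+4\epsilon\mu)\le2\mu t.$$
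On $\{T<N\}$ we have $|S_T-s_0|>b_0/2$. Thus $1-t\le\Pr(T<N)\le8\mu t/b_0^2$. Also $t\le\mu t/\kappa$. Adding these inequalities gives
$$\mu t\ge\kappa':=(1/\kappa+8/b_0^2)^{-1}.$$
Consequently,
$$w^2\,\mathbb E(1-S_T)^2\le(1+\zeta)^2\{(1+\zeta)^2-2\epsilon\kappa'\},$$
which is at most one for small $\zeta$. ∎

**Lemma B.2.** *The function $G$ is continuous. It is symmetric, nondecreasing and homogeneous of degree one in $(u,v)$, and nonincreasing in $d$. It satisfies*
$$G(u,v,0)=H(u,v),\qquad G(u,v,d)\le\max(u,v)\,e^{-d^2/(8p)}.$$
*For $p=2$, $G(u,v,2a)^2\le uv\rho(a)$, with equality when $u=v$.*

*Proof.* Risks are continuous in the effects and in total variation, uniformly over rules, which gives continuity. Symmetry, homogeneity and monotonicity in the effects follow from the definition. An experiment with smaller $d$ can be simulated by adding noise. At $d=0$, Jensen's inequality reduces the problem to constant rules. The exponential bound follows from the rule $\mathbf 1\{Y\ge0\}$.

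For the last claim, the case $a=0$ is $H^2\le uv/4$. For $a>0$, put
$$\varphi(c)=\mathbb E_{Y\sim N(a,1)}\{1-\Lambda(2aY+c)\}^2.$$
The rule $\Lambda(2aY+c)$ has mean square regrets $u^2\varphi(c)$ and $v^2\varphi(-c)$. Choose $c$ to equalize them. By Prékopa's theorem $\varphi$ is log-concave, so the common value is
$$uv\sqrt{\varphi(c)\varphi(-c)}\le uv\,\varphi(0)=uv\rho(a).$$
When $u=v$, the rule with $c=0$ is Bayes for the uniform prior and has equal risks, so equality holds. ∎

**Lemma B.3.** *Given $U_1,d_1,\eta>0$, the following holds for all sufficiently small $\epsilon$ and every $n$. Let $M$ be a probability measure and $t$ a function with $Mt=0$, $|t|\le2\epsilon$ and $s^2=nMt^2\le d_1^2$. For $u,v\le U_1$, the pair with $dP_1=(1+t/2)\,dM$ and $dP_0=(1-t/2)\,dM$ has risk at least $G(u,v,s)-\eta$.*

*Proof.* Otherwise there are counterexamples with $\epsilon\to0$ along which $(u,v,s)$ converges. We use the same letters for the limits.

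The log likelihood ratio of one observation is $t+O(\epsilon t^2)$. By the Lindeberg theorem, the sample log likelihood ratio $\mathcal L$ converges under $P_0^n$ to $N(-s^2/2,s^2)$. For each prior weight $\pi$, the Bayes value of $Reg^p$ is
$$\mathbb E_0\min_{\delta\in[0,1]}\{\pi u^pe^{\mathcal L}(1-\delta)^p+(1-\pi)v^p\delta^p\}.$$
The integrand is bounded and continuous, so this converges to the Bayes value of the Gaussian pair. By the minimax theorem, the supremum of the latter over $\pi$ is $G(u,v,s)^p$. This contradicts the choice of the sequence. ∎
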